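# A SHORT PROOF FOR THE GRADIENT FLOW DYNAMICS OF RANK-ONE MATRIX DENOISING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient flow on a product of spheres is a basic method for recovering a rank-one signal from a noisy rectangular matrix. Zhuang & Song (2026) found closed-form limits for the inner products between this flow and the ground truth, and proved almost sure convergence to them. Their proof constructs, solves and perturbs a nonlinear system of seven resolvent equations with contour integral constraints. This paper proves the same theorem, under the same assumptions, without that system. The flow is a normalized matrix exponential, so Duhamel's formula reduces the problem to two linear scalar equations. The required isotropy of the noise is proved directly, by the Poincaré inequality and a parity count. The argument also gives a one-line formula for the normalization, which leads to a short derivation of the large-time phase transition, including the critical case.

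## 1 INTRODUCTION

In rank-one matrix denoising, one observes $\boldsymbol X=\boldsymbol Z+\lambda\boldsymbol u^*\boldsymbol v^{*\top}\in\mathbb R^{p\times n}$ and seeks the directions $\boldsymbol u^*$ and $\boldsymbol v^*$. For large and comparable $p$ and $n$, the top singular vectors of $\boldsymbol X$ are informative exactly when the signal-to-noise ratio (SNR) $\lambda$ exceeds a threshold (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). Zhuang & Song (2026) described the entire trajectory of gradient flow for this problem.

Much of the effort in their proof goes into the nonlinearity of the flow. That nonlinearity, however, only rescales the estimates, and it can be removed exactly in finite dimension. We remove it first and take the high-dimensional limit afterwards.

### 1.1 RELATED WORKS

Bodin & Macris (2021) solved the symmetric version of the problem through integro-differential equations for resolvent forms. Zhuang & Song (2026) extended that method to rectangular matrices, and theirs is the only proof of the rectangular result known to us. Theorems 1 and 2 below are their theorems. Their integrating factor (their Eq. (77)) is the scalar counterpart of our linearization. Our Laplace transform check in Appendix B.2 is a rearrangement of their Eqs. (82)–(86).

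The devices we use for the dynamics are known. Solving the Oja flow by a matrix exponential is classical (Oja, 1982; Yan et al., 1994), as is the reduction of balanced two-factor flows to it (Fukumizu, 1998). Bodin & Macris (2023) and Martin et al. (2026) combine such solutions with random matrix theory in extensive-rank models. Variation of constants around the noise matrix is standard for spherical spin glasses (Cugliandolo & Dean, 1995; Ben Arous et al., 2001). Liang et al. (2022) and Chen et al. (2026) use it for Langevin dynamics in symmetric spiked models.

On the random matrix side, Lemma 1 is a global isotropic law. Bai et al. (2007) treat the diagonal blocks, and Zhuang & Song (2026) treat the off-diagonal block by martingale estimates. Much finer local laws hold under stronger moment conditions (Bloemendal et al., 2014; Knowles & Yin, 2017). We invoke none of these results. Our proof combines a variant of the usual truncation, the Poincaré method (Pastur & Shcherbina, 2011), and Wigner's counting of walks.

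### 1.2 CONTRIBUTIONS

- We prove the deterministic approximation of Zhuang & Song (2026) at full strength: almost surely, uniformly on bounded time intervals, under a fourth moment condition, and with their formulas. The proof uses no contour integrals and no existence theory for measure-valued equations.
- We prove the isotropy of the noise for all blocks at once. From random matrix theory we quote only the Marčenko–Pastur (MP) law and standard bounds on the operator norm.
- We show that the normalization, originally given by nested convolutions, is an affine function of the numerators at time $2t$. This yields the large-time limit without Laplace asymptotics or a separate analysis at the critical SNR.

### 1.3 NOTATIONS AND ORGANIZATION

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Convolution is $(f*g)(t)=\int_0^tf(t-s)g(s)\,\mathrm ds$, the Laplace transform is $\mathcal L$, and $(x)^+=\max(x,0)$. The sign function satisfies $\mathrm{Sgn}(0)=0$. The index $h$ ranges over $\{u,v\}$, and $\bar h$ is the other index.

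**Organization:** Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A lists the tools. Theorem 1 is proved in Appendix B, Theorem 2 in Appendix C, and the isotropy lemma in Appendix D.

## 2 PROBLEM SETUP

Let $\lambda>0$, let $\boldsymbol u^*,\boldsymbol u_0\in\mathbb R^p$ and $\boldsymbol v^*,\boldsymbol v_0\in\mathbb R^n$ be deterministic unit vectors, and set

$$\boldsymbol X=\boldsymbol Z+\lambda\boldsymbol u^*\boldsymbol v^{*\top}.\tag{1}$$

Random vectors independent of the noise are covered by conditioning. Starting from $(\boldsymbol u_0,\boldsymbol v_0)$, the Riemannian gradient flow of $\frac12\|\boldsymbol X-\boldsymbol u\boldsymbol v^\top\|_F^2$ on the product of unit spheres is

$$\dot{\boldsymbol u}_t=\boldsymbol X\boldsymbol v_t-\langle\boldsymbol u_t,\boldsymbol X\boldsymbol v_t\rangle\boldsymbol u_t,\qquad \dot{\boldsymbol v}_t=\boldsymbol X^\top\boldsymbol u_t-\langle\boldsymbol u_t,\boldsymbol X\boldsymbol v_t\rangle\boldsymbol v_t.\tag{2}$$

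The vector field is smooth, so the solution is unique. We study $q_u(t)=\langle\boldsymbol u^*,\boldsymbol u_t\rangle$ and $q_v(t)=\langle\boldsymbol v^*,\boldsymbol v_t\rangle$. Their initial values $\alpha_h=q_h(0)$ may depend on $n$. The assumptions are those of Zhuang & Song (2026).

**Assumption 1.** *The dimension $p=p(n)$ satisfies $p/n\to c\in(0,\infty)$.*

**Assumption 2.** *We have $Z_{il}=n^{-1/2}\xi_{il}$, where $\{\xi_{il}\}_{i,l\ge1}$ is an array of i.i.d. real random variables with mean $0$, variance $1$ and finite fourth moment.*

## 3 MAIN RESULTS

### 3.1 LEARNING DYNAMICS

Put $E_\pm=(1\pm\sqrt c)^2$ and $\vartheta=(1+\lambda^2)(c+\lambda^2)/\lambda^2$. Note that $\vartheta-E_+=(\lambda-\sqrt c/\lambda)^2\ge0$. The MP and co-MP measures are

$$\mu_u(\mathrm dx)=(1-c^{-1})^+\delta_0(\mathrm dx)+\frac{\sqrt{(x-E_-)^+(E_+-x)^+}}{2\pi cx}\,\mathrm dx,\qquad \mu_v=(1-c)\delta_0+c\mu_u.\tag{3}$$

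The basis functions, extended to $x=0$ by continuity, are

$$\begin{aligned}\ell_{1,x}(t)&=\cosh(\sqrt xt),&\ell_{2,x}(t)&=\frac{\sinh(2\sqrt xt)}{2\sqrt x},\\ \ell_{3,x}(t)&=\frac{\sinh(\sqrt xt)}{\sqrt x},&\ell_{4,x}(t)&=\cosh(2\sqrt xt).\end{aligned}\tag{4}$$

**Theorem 1.** *(Deterministic Approximation; Zhuang & Song, 2026) Under Assumptions 1 and 2, for every $T>0$ and $h\in\{u,v\}$,*

$$\sup_{0\le t\le T}|q_h(t)-\widetilde q_h(t)|\xrightarrow[n\to\infty]{a.s.}0,\qquad\text{where }\ \widetilde q_h=\widehat q_h/\sqrt{\widehat p}.\tag{5}$$

*The numerators are*

$$\widehat q_u=\alpha_u\ell_{1,\vartheta}+\alpha_v\lambda\ell_{3,\vartheta}-\frac{\alpha_uc(1+\lambda^2)}{\lambda^2}\int\ell_{1,\vartheta}*\ell_{3,x}\,\mu_u(\mathrm dx)-\frac{\alpha_v}{\lambda}\int x\,\ell_{3,\vartheta}*\ell_{3,x}\,\mu_v(\mathrm dx),\tag{6}$$

$$\widehat q_v=\alpha_v\ell_{1,\vartheta}+\alpha_u\lambda\ell_{3,\vartheta}-\frac{\alpha_v(\lambda^2+c)}{\lambda^2}\int\ell_{1,\vartheta}*\ell_{3,x}\,\mu_v(\mathrm dx)-\frac{\alpha_uc}{\lambda}\int x\,\ell_{3,\vartheta}*\ell_{3,x}\,\mu_u(\mathrm dx).\tag{7}$$

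*With $f^h_{j,x}=\lambda\widehat q_{\bar h}\cdot(\alpha_h\ell_{j,x}+\lambda\,\widehat q_{\bar h}*\ell_{j,x})$, the normalization is given by*

$$\widehat p(t)=1+2\int_0^t\Big[\widehat g(s)+\int f^u_{1,x}(s)\,\mu_u(\mathrm dx)\Big]\mathrm ds,\tag{8}$$

$$\widehat g=\sum_h\int x\,\big[\ell_{2,x}+2f^h_{1,x}*\ell_{2,x}+f^h_{3,x}*\ell_{4,x}\big]\,\mu_h(\mathrm dx).\tag{9}$$

*Proof:* See Appendix B. $\square$

**Remark 1.** *(Comparison with Zhuang & Song, 2026) Once $f^h_{j,x}$ is expanded, (6)–(9) are exactly their Eqs. (8)–(11), where $\mu_u$, $\mu_v$ and $\widehat g$ are written $\mu$, $\underline\mu$ and $\widehat g_{u,v}$. Our proof also gives the approximation of $\langle\boldsymbol u_t,\boldsymbol Z\boldsymbol v_t\rangle$ by $\widehat g/\widehat p$ stated in their Remark 4.*

The noise enters the proof only through the two kernels

$$k_h(t)=\int\cosh(\sqrt xt)\,\mu_h(\mathrm dx).\tag{10}$$

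They also give a much shorter expression for $\widehat p$.

**Corollary 1.** *(Time Doubling) For all $\alpha_u,\alpha_v\in[-1,1]$ and $t\ge0$,*

$$2\widehat p(t)=\sum_h\big[\alpha_h\widehat q_h(2t)+(1-\alpha_h^2)k_h(2t)\big].\tag{11}$$

*Proof:* See Appendix B.4. $\square$

### 3.2 LARGE-TIME LIMIT

Corollary 1 reduces the behavior of $\widetilde q_h$ as $t\to\infty$ to that of the numerators.

**Theorem 2.** *(Phase Transition; Zhuang & Song, 2026) Fix $\alpha_u,\alpha_v\in[-1,1]$ and set*

$$b_u=\sqrt{\lambda^2+c},\qquad b_v=\sqrt{\lambda^2+1},\qquad\kappa=\frac{\alpha_u}{b_u}+\frac{\alpha_v}{b_v},\qquad\gamma=\Big(\lambda^2-\frac c{\lambda^2}\Big)^+.$$

*Then*

$$\lim_{t\to\infty}\widetilde q_h(t)=\mathrm{Sgn}(\kappa)\,\frac{\sqrt\gamma}{b_h}.\tag{12}$$

*In particular, the limits are nonzero if and only if $\lambda>c^{1/4}$ and $\kappa\ne0$.*

*Proof:* See Appendix C. $\square$

## 4 CONCLUSIONS

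Gradient flow for rank-one denoising is a linear evolution followed by a normalization. Its high-dimensional limit is therefore determined by the bilinear forms of the noise exponential on three fixed vectors. This accounts for the formulas of Zhuang & Song (2026), and the semigroup property shortens their normalization to (11).

# APPENDIX

## A MATHEMATICAL TOOLS

### A.1 CLASSICAL RESULTS

Besides Grönwall's inequality and the injectivity of the Laplace transform, we quote three facts. Assumption 1 is in force throughout.

**Fact 1.** *(Operator Norm) Let $Z_{il}=n^{-1/2}\xi_{il}$ for an i.i.d. array with mean $0$, variance $\tau^2$ and finite fourth moment. Then $\|\boldsymbol Z\|\to\tau(1+\sqrt c)$ almost surely (Yin et al., 1988). If $\xi_{11}$ is bounded, then also $\sup_n\mathbb E\|\boldsymbol Z\|^r<\infty$ for every $r\ge0$ (integrate the tail bound in Vershynin, 2018, Theorem 4.4.5).*

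**Fact 2.** *(MP Law; Bai & Silverstein, 2010, Chapter 3) If Assumption 2 holds and $\xi_{11}$ is bounded, then $p^{-1}\mathbb E\operatorname{Tr}(\boldsymbol Z\boldsymbol Z^\top)^r\to\int x^r\mu_u(\mathrm dx)$ for every integer $r\ge1$. For $z>E_+$, the function $m(z)=\int(x-z)^{-1}\mu_u(\mathrm dx)$ satisfies $czm^2-(1-c-z)m+1=0$.*

**Fact 3.** *(Poincaré Inequality; Boucheron et al., 2013, Theorem 3.20) If $Y$ is a bounded smooth function of a standard Gaussian vector, then $\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2$.*

### A.2 ISOTROPY OF THE NOISE

Define

$$\boldsymbol W=\begin{bmatrix}0&\boldsymbol Z\\\boldsymbol Z^\top&0\end{bmatrix},\qquad\boldsymbol M(t)=\begin{bmatrix}k_u(t)\boldsymbol I_p&0\\0&k_v(t)\boldsymbol I_n\end{bmatrix}.\tag{13}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\boldsymbol a,\boldsymbol b\in\mathbb R^{p+n}$ be deterministic with norms bounded in $n$. Then, almost surely and uniformly for $t$ in bounded intervals,*

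$$\langle\boldsymbol a,(e^{t\boldsymbol W}-\boldsymbol M(t))\boldsymbol b\rangle\to0,\qquad\langle\boldsymbol a,(\boldsymbol We^{t\boldsymbol W}-\boldsymbol M'(t))\boldsymbol b\rangle\to0.\tag{14}$$

*Proof:* See Appendix D. $\square$

## B PROOF OF THEOREM 1

We first write $q_h=Q_h/\sqrt P$ in terms of a linear flow. We then show that $Q_h$ is close to $\widehat q_h$, and finally that $P$ is close to $\widehat p$.

### B.1 LINEARIZATION OF THE FLOW

Let $\boldsymbol w_0=(\boldsymbol u_0,\boldsymbol v_0)$, $\boldsymbol d_u=(\boldsymbol u^*,0)$ and $\boldsymbol d_v=(0,\boldsymbol v^*)$. Set

$$\boldsymbol H=\begin{bmatrix}0&\boldsymbol X\\\boldsymbol X^\top&0\end{bmatrix}=\boldsymbol W+\lambda\sum_h\boldsymbol d_h\boldsymbol d_{\bar h}^\top,\qquad\boldsymbol w_t=(\boldsymbol x_t,\boldsymbol y_t)=e^{t\boldsymbol H}\boldsymbol w_0.$$

Both $\|\boldsymbol x_t\|^2$ and $\|\boldsymbol y_t\|^2$ start at $1$ and have derivative $2\langle\boldsymbol x_t,\boldsymbol X\boldsymbol y_t\rangle$. They therefore have a common value $P(t)=\frac12\|\boldsymbol w_t\|^2$, and

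$$e^{-2t\|\boldsymbol X\|}\le P(t)\le e^{2t\|\boldsymbol X\|}.\tag{15}$$

The normalized pair satisfies

$$\frac{\mathrm d}{\mathrm dt}\frac{\boldsymbol w_t}{\sqrt P}=\Big(\boldsymbol H-\frac{\langle\boldsymbol x_t,\boldsymbol X\boldsymbol y_t\rangle}{P}\boldsymbol I\Big)\frac{\boldsymbol w_t}{\sqrt P},$$

which is (2). Hence $(\boldsymbol u_t,\boldsymbol v_t)=\boldsymbol w_t/\sqrt{P(t)}$. With $Q_h(t)=\langle\boldsymbol d_h,\boldsymbol w_t\rangle$ and $G(t)=\langle\boldsymbol x_t,\boldsymbol Z\boldsymbol y_t\rangle=\frac12\langle\boldsymbol w_t,\boldsymbol W\boldsymbol w_t\rangle$, we obtain

$$q_h=\frac{Q_h}{\sqrt P},\qquad P(t)=1+2\int_0^t(G+\lambda Q_uQ_v)(s)\,\mathrm ds.\tag{16}$$

Since $\dot{\boldsymbol w}_t=\boldsymbol W\boldsymbol w_t+\lambda\sum_hQ_{\bar h}(t)\boldsymbol d_h$, Duhamel's formula gives

$$\boldsymbol w_t=e^{t\boldsymbol W}\boldsymbol w_0+\lambda\sum_h\int_0^tQ_{\bar h}(s)\,e^{(t-s)\boldsymbol W}\boldsymbol d_h\,\mathrm ds.\tag{17}$$

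From now on we work on the almost sure event on which $\|\boldsymbol Z\|\to1+\sqrt c$ and (14) holds for all $\boldsymbol a,\boldsymbol b\in\{\boldsymbol w_0,\boldsymbol d_u,\boldsymbol d_v\}$. In this appendix, $o(1)$ tends to zero as $n\to\infty$, uniformly for $t$ in bounded intervals. On such intervals $|Q_h|\le\sqrt P$ is bounded uniformly in $n$, by (15). The deterministic forms in (14) are

$$\langle\boldsymbol w_0,\boldsymbol M\boldsymbol w_0\rangle=k_u+k_v,\quad\langle\boldsymbol d_h,\boldsymbol M\boldsymbol w_0\rangle=\alpha_hk_h,\quad\langle\boldsymbol d_h,\boldsymbol M\boldsymbol d_h\rangle=k_h,\quad\langle\boldsymbol d_u,\boldsymbol M\boldsymbol d_v\rangle=0,\tag{18}$$

together with their derivatives.

### B.2 THE NUMERATORS

Take the inner product of (17) with $\boldsymbol d_h$. By (14) and (18),

$$Q_h=\alpha_hk_h+\lambda\,k_h*Q_{\bar h}+o(1).\tag{19}$$

We claim that the functions (6)–(7) solve this system without the error term:

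$$\widehat q_h=\alpha_hk_h+\lambda\,k_h*\widehat q_{\bar h}.\tag{20}$$

Given the claim, $\varepsilon=\max_h|Q_h-\widehat q_h|$ satisfies $\varepsilon(t)\le o(1)+\lambda\cosh(\sqrt{E_+}T)\int_0^t\varepsilon(s)\,\mathrm ds$ on $[0,T]$. Grönwall's inequality then gives $Q_h=\widehat q_h+o(1)$.

To check (20), take Laplace transforms at real $s>\sqrt\vartheta$, using $\mathcal L\ell_{1,x}=s/(s^2-x)$ and $\mathcal L\ell_{3,x}=1/(s^2-x)$. Put $K_h=\mathcal Lk_h$ and $D=K_uK_v>0$. Since $K_u=-sm(s^2)$ and $K_v=cK_u+(1-c)/s$, the quadratic equation in Fact 2 gives

$$sK_u=1+D,\qquad sK_v=1+cD.\tag{21}$$

Multiplying these equations gives $s^2=D^{-1}+1+c+cD$, that is,

$$s^2-\vartheta=(1-\lambda^2D)(D^{-1}-c\lambda^{-2}).\tag{22}$$

Because $\int\frac{x}{s^2-x}\mu_h(\mathrm dx)=sK_h-1$, the transforms of (6)–(7) satisfy

$$\begin{aligned}(s^2-\vartheta)\mathcal L\widehat q_u&=\alpha_u(s-cK_u-c\lambda^{-2}K_u)+\alpha_v(\lambda-cD/\lambda),\\(s^2-\vartheta)\mathcal L\widehat q_v&=\alpha_v(s-K_v-c\lambda^{-2}K_v)+\alpha_u(\lambda-cD/\lambda).\end{aligned}$$

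By (21), $s-cK_u=K_u/D$ and $s-K_v=K_v/D$. Both lines therefore read

$$(s^2-\vartheta)\mathcal L\widehat q_h=(D^{-1}-c\lambda^{-2})(\alpha_hK_h+\lambda\alpha_{\bar h}D).\tag{23}$$

Dividing by (22) gives $\mathcal L\widehat q_h=K_h(\alpha_h+\lambda\alpha_{\bar h}K_{\bar h})/(1-\lambda^2K_uK_v)$. This solves the linear system $\mathcal L\widehat q_h=K_h(\alpha_h+\lambda\mathcal L\widehat q_{\bar h})$, which is the transform of (20). The claim follows.

### B.3 THE NORMALIZATION

Insert (17) into both arguments of $G=\frac12\langle\boldsymbol w_t,\boldsymbol W\boldsymbol w_t\rangle$. As $\boldsymbol W$ is symmetric, only forms $\langle\boldsymbol a,\boldsymbol We^{\tau\boldsymbol W}\boldsymbol b\rangle$ with $0\le\tau\le2t$ and $\boldsymbol a,\boldsymbol b\in\{\boldsymbol w_0,\boldsymbol d_u,\boldsymbol d_v\}$ occur. By (14), (18) and $Q_h=\widehat q_h+o(1)$,

$$\begin{aligned}G(t)=\sum_h\Big[&\tfrac12k_h'(2t)+\lambda\alpha_h\int_0^t\widehat q_{\bar h}(s)\,k_h'(2t-s)\,\mathrm ds\\&+\lambda^2\int_0^t\!\!\int_0^s\widehat q_{\bar h}(s)\,\widehat q_{\bar h}(r)\,k_h'(2t-s-r)\,\mathrm dr\,\mathrm ds\Big]+o(1).\end{aligned}\tag{24}$$

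Here the symmetric integral over $[0,t]^2$ was written as twice the integral over $r\le s$. The addition formula for $\sinh$ gives

$$k_h'(2t_1+t_2)=\int x\,\big[2\ell_{2,x}(t_1)\ell_{1,x}(t_2)+\ell_{4,x}(t_1)\ell_{3,x}(t_2)\big]\,\mu_h(\mathrm dx).$$

Apply it to the three terms of (24) with $(t_1,t_2)=(t,0)$, $(t-s,s)$ and $(t-s,s-r)$, respectively. The first term becomes the first term of (9). The second and third become the parts of (9) that come from the two summands of $f^h_{j,x}$. Thus $G=\widehat g+o(1)$.

By (20), $\int f^u_{1,x}\,\mu_u(\mathrm dx)=\lambda\widehat q_v\cdot(\alpha_uk_u+\lambda\widehat q_v*k_u)=\lambda\widehat q_u\widehat q_v$. Comparing (16) with (8), we conclude that $P=\widehat p+o(1)$.

Any fixed pair $(\alpha_u,\alpha_v)\in[-1,1]^2$ can be realized for all $p,n\ge2$. So (15) gives $\widehat p(t)\ge e^{-2t(\lambda+1+\sqrt c)}$ for every such pair. We may therefore divide, and

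$$q_h=\frac{Q_h}{\sqrt P}=\frac{\widehat q_h}{\sqrt{\widehat p}}+o(1).\qquad\square$$

### B.4 PROOF OF COROLLARY 1

Keep $(\alpha_u,\alpha_v)$ fixed as $n\to\infty$. Since $\boldsymbol H$ is symmetric, $2P(t)=\|e^{t\boldsymbol H}\boldsymbol w_0\|^2=\langle\boldsymbol w_0,\boldsymbol w_{2t}\rangle$. Substitute (17) and let $n\to\infty$ to get

$$2\widehat p(t)=\sum_h\big[k_h+\alpha_h\lambda\,k_h*\widehat q_{\bar h}\big](2t).$$

By (20), $\lambda k_h*\widehat q_{\bar h}=\widehat q_h-\alpha_hk_h$, which gives (11). $\square$

## C PROOF OF THEOREM 2

In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $t\to\infty$. Write $\sigma=\sqrt\vartheta$, $\boldsymbol\alpha=(\alpha_u,\alpha_v)$ and $\widehat{\boldsymbol q}=(\widehat q_u,\widehat q_v)$. On $(E_-,E_+)$ define

$$\omega(\mathrm dx)=\frac{c\,\mu_u(\mathrm dx)}{2\lambda^2(\vartheta-x)},\qquad\boldsymbol N(x)=\begin{bmatrix}1+\lambda^2&\lambda\sqrt x\\\lambda\sqrt x&c+\lambda^2\end{bmatrix}.$$

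The measure $\omega$ has a positive density. It is finite even when $\vartheta=E_+$, because the MP density vanishes like a square root at $E_+$. The matrix $\boldsymbol N(x)$ is positive definite, since its diagonal is positive and its determinant is $\lambda^2(\vartheta-x)>0$.

For $j\in\{1,3\}$ and $x<\vartheta$, we have $\ell_{j,\vartheta}*\ell_{3,x}=(\ell_{j,\vartheta}-\ell_{j,x})/(\vartheta-x)$. Substitute this into (6)–(7). The decaying exponentials and the atoms at $0$ contribute $O(1)$, so for some constant vector $\boldsymbol A=(A_u,A_v)$,

$$\widehat{\boldsymbol q}(t)=\boldsymbol Ae^{\sigma t}+\int\boldsymbol N(x)\boldsymbol\alpha\,e^{\sqrt xt}\,\omega(\mathrm dx)+O(1).\tag{25}$$

By dominated convergence, this integral and $k_h(t)$ are both $o(e^{\sigma t})$. In particular, $A_h=\lim_{s\downarrow\sigma}(s-\sigma)\mathcal L\widehat q_h(s)$, which we now read off from (23).

Since $\omega$ is finite, $K_h$ and $D$ extend continuously to $s=\sigma$. By (22), $D(s)\in\{\lambda^{-2},\lambda^2/c\}$ holds at $s=\sigma$ and at no larger $s$. As $D(s)\to0$ when $s\to\infty$, the intermediate value theorem forces $D(\sigma)=\min(\lambda^{-2},\lambda^2/c)$. The first factor on the right of (23) thus equals $\gamma$ at $s=\sigma$. If $\gamma=0$, then $\boldsymbol A=0$. If $\gamma>0$, then $D(\sigma)=\lambda^{-2}$, and (21) with $\sigma=b_ub_v/\lambda$ gives $K_h(\sigma)=b_{\bar h}/(\lambda b_h)$. In both cases,

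$$A_h=\frac{\gamma\kappa}{2b_h}.\tag{26}$$

### C.1 CASE I: $\gamma\kappa\ne0$

By (11), (25) and (26), $e^{-2\sigma t}\widehat p(t)\to\frac12\langle\boldsymbol\alpha,\boldsymbol A\rangle=\gamma\kappa^2/4$. Hence $\widetilde q_h(t)\to2A_h/(\sqrt\gamma\,|\kappa|)$, which is (12).

### C.2 CASE II: $\gamma\kappa=0$

Here $\boldsymbol A=0$, and we must show that $\widetilde q_h\to0$. If $\boldsymbol\alpha=0$, then $\widehat{\boldsymbol q}\equiv0$. Otherwise set $\varphi_t(x)=\langle\boldsymbol\alpha,\boldsymbol N(x)\boldsymbol\alpha\rangle^{1/2}e^{\sqrt xt}>0$ and $C=\sup_x\|\boldsymbol N(x)\|^{1/2}$. By (25) and (11),

$$|\widehat q_h(t)|\le C\|\varphi_t\|_{L^1(\omega)}+O(1),\qquad2\widehat p(t)\ge\langle\boldsymbol\alpha,\widehat{\boldsymbol q}(2t)\rangle=\|\varphi_t\|_{L^2(\omega)}^2+O(1).$$

Fix $y\in(E_-,E_+)$. Splitting the integral at $y$ and applying the Cauchy–Schwarz inequality gives

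$$\|\varphi_t\|_{L^1(\omega)}\le O(e^{\sqrt yt})+\omega\big((y,E_+)\big)^{1/2}\|\varphi_t\|_{L^2(\omega)}.$$

Monotone convergence on $(y,E_+)$ shows that $e^{-\sqrt yt}\|\varphi_t\|_{L^2(\omega)}\to\infty$. Hence $\limsup_{t\to\infty}|\widetilde q_h(t)|\le\sqrt2\,C\,\omega((y,E_+))^{1/2}$. Letting $y\uparrow E_+$ finishes the proof. $\square$

## D PROOF OF LEMMA 1

We may assume $\|\boldsymbol a\|,\|\boldsymbol b\|\le1$. Expand $\boldsymbol M(t)=\sum_j\boldsymbol M_jt^j/j!$. Then $\boldsymbol M_j=0$ for odd $j$, and $\boldsymbol M_{2r}$ is diagonal with entries $\int x^r\mu_h(\mathrm dx)$ in block $h$. By Fact 1, $R=\sup_n\|\boldsymbol Z\|$ is almost surely finite and at least $1+\sqrt c$, so $\|\boldsymbol W^j-\boldsymbol M_j\|\le2R^j$. By dominated convergence in the two Taylor series in (14), it suffices to prove that for each fixed $j\ge1$,

$$\langle\boldsymbol a,(\boldsymbol W^j-\boldsymbol M_j)\boldsymbol b\rangle\xrightarrow{a.s.}0.\tag{27}$$

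**Step 1: Smoothing the entries.** The claim depends only on the law of the array. By the quantile transform, we may take $\xi_{il}=\phi(g_{il})$ with $g_{il}$ i.i.d. standard Gaussian. Let $\epsilon>0$. Approximate $\phi$ in Gaussian $L^2$ by a smooth compactly supported function, then center and rescale it. This gives a bounded smooth $\psi$ with bounded derivative such that $\psi(g_{11})$ has mean $0$ and variance $1$, and $\mathbb E(\phi-\psi)^2(g_{11})\le\epsilon^2$.

Let $\boldsymbol W_\psi$ be the matrix built from the entries $\psi(g_{il})$. Fact 1, applied to $\phi$, $\psi$ and $\phi-\psi$, gives almost surely

$$\limsup_n\|\boldsymbol W^j-\boldsymbol W_\psi^j\|\le j(1+\sqrt c)^{j-1}\limsup_n\|\boldsymbol W-\boldsymbol W_\psi\|\le j(1+\sqrt c)^j\epsilon.$$

Letting $\epsilon\to0$ along a sequence, we see that it suffices to prove (27) when $\phi=\psi$. Implied constants below depend on $j$, $\psi$ and $\sup_np/n$.

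**Step 2: Fluctuations.** Regard $Y=\langle\boldsymbol a,(\boldsymbol W^j-\mathbb E\boldsymbol W^j)\boldsymbol b\rangle$ as a bounded smooth function of $(g_{il})\in\mathbb R^{pn}$. The derivative of $\boldsymbol Z$ in any unit direction has Frobenius norm at most $n^{-1/2}\sup|\psi'|$. Therefore

$$\|\nabla Y\|\le j\,n^{-1/2}\sup|\psi'|\,\|\boldsymbol Z\|^{j-1}.$$

Applying Fact 3 to $Y^2$ and to $Y$, we get

$$\mathbb EY^4=\operatorname{Var}(Y^2)+(\operatorname{Var}Y)^2\le4\,\mathbb E\big[Y^2\|\nabla Y\|^2\big]+\mathbb E\|\nabla Y\|^4\le\tfrac12\mathbb EY^4+9\,\mathbb E\|\nabla Y\|^4.$$

By the moment bound in Fact 1, $\mathbb EY^4=O(n^{-2})$. The Borel–Cantelli lemma gives $Y\to0$ almost surely.

**Step 3: The mean.** It remains to show that $\|\mathbb E\boldsymbol W^j-\boldsymbol M_j\|\to0$. The entry $\mathbb E(\boldsymbol W^j)_{il}$ is a sum over walks of length $j$ from $i$ to $l$ in the complete bipartite graph on $p+n$ vertices. Each walk contributes $O(n^{-j/2})$, and it contributes zero if it uses some edge exactly once.

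Suppose $i\ne l$. A walk from $i$ to $l$ leaves $i$ once more than it enters $i$, so it uses some edge an odd number of times. A contributing walk uses that edge at least three times and each of its other edges at least twice. It thus has at most $(j-1)/2$ distinct edges, and hence at most $(j-3)/2$ vertices besides $i$ and $l$. There are $O(n^{(j-3)/2})$ such walks, so $\mathbb E(\boldsymbol W^j)_{il}=O(n^{-3/2})$ uniformly in $i\ne l$. The off-diagonal part of $\mathbb E\boldsymbol W^j$ therefore has Frobenius norm $O(n^{-1/2})$.

For odd $j$ the diagonal vanishes, because the graph is bipartite. For $j=2r$, exchangeability of the rows and of the columns of $\boldsymbol Z$ shows that the diagonal entries equal $p^{-1}\mathbb E\operatorname{Tr}(\boldsymbol Z\boldsymbol Z^\top)^r$ in the first block and $n^{-1}\mathbb E\operatorname{Tr}(\boldsymbol Z\boldsymbol Z^\top)^r$ in the second. By Fact 2, these converge to $\int x^r\mu_u(\mathrm dx)$ and to $c\int x^r\mu_u(\mathrm dx)=\int x^r\mu_v(\mathrm dx)$. This proves (27), and with it the lemma. $\square$
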